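\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}

\title{A short proof that deep networks with skip connections\\
to the output have no bad local valleys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Mukkamala and Hein proved that a deep network trained on $N$ samples has no bad local valley
if $N$ of its hidden units, with sigmoidal or softplus activations, are connected to the output.
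We give a short proof of their theorem by varying one bias at a time.
It needs weaker assumptions and confirms their conjecture that softplus networks require no extra condition on the architecture.
\end{abstract}

\section{Introduction}
Local search often fits large neural networks to their training data although the loss is not convex.
One approach to this phenomenon is to find architectures for which every connected component of every strict sublevel set
reaches down to the infimum of the loss.
\citet{NMH} showed that, for $N$ training samples, it is enough to connect $N$ hidden units to the output.
These units may lie in different layers, feed into one another and share weights, and no layer has to be wide.

The difficulty is to show that the outputs of these units on the training set are linearly independent for almost all parameters.
The original proof constructs one parameter vector at which they form a nearly triangular matrix.
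It routes each unit to a single predecessor, reorders the samples greedily,
chooses scaling factors compatible with weight sharing, and bounds the Leibniz expansion of the determinant.
A theorem on zero sets of analytic functions of several variables completes the argument.
Softplus needs a separate growth estimate and an extra condition on the architecture.

\paragraph{Our contributions.}
We show that this whole construction can be dropped.
Take the units in the order in which they are computed.
The bias of a unit has no effect on earlier units,
and for almost every value of this bias its output lies outside their span.
The reason is the classical linear independence of translates, which we prove in a few lines.
No special parameters and no estimates are needed, and one argument covers both kinds of activation.

We obtain all four statements of the main theorem of \citet[Theorem 3.4]{NMH},
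its extension to convex losses (their Theorem C.3),
and their rank lemma (Lemma 3.2) in the stronger form which they conjectured.
The complete proof is in Section~\ref{sec:main}, and Section~\ref{sec:related} credits the sources of its ingredients.

\section{Description of network architecture}\label{sec:net}
We work with the model of \citet{NMH}.
The training set consists of $x_1,\ldots,x_N\in\RR^d$ with labels $y_i\in\{1,\ldots,m\}$, where $m\geq2$.
Hidden units are arranged in layers and numbered with lower layers first.
Unit $j$ reads a non-empty vector $a_j(x)$.
In the first layer this consists of some coordinates of $x$,
and in higher layers of the outputs of some hidden units from any lower layers.
The unit computes
\[
  g_j(x)=\inner{u_j,a_j(x)},\qquad f_j(x)=\sigma_j\big(b_j+g_j(x)\big).
\]
Units of the same layer may share their weight vector $u_j$.
As in the original model and proof, each unit has its own bias $b_j$.
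The vector $U$ lists all these weights and biases, with shared weights listed once.

Some hidden units $p_1,\ldots,p_M$, with $M\geq N$, are connected to the $m$ outputs by a free matrix $V\in\RR^{M\times m}$.
Let $\Psi(U)\in\RR^{N\times M}$ have the columns
\[
  \psi_k=\big(f_{p_k}(x_1),\ldots,f_{p_k}(x_N)\big)^T .
\]
The network output on the training set is $G=\Psi(U)V$, and the loss is
\[
  \Phi(U,V)=\varphi\big(\Psi(U)V\big),
\]
where $\varphi:\RR^{N\times m}\to\RR$ is convex with finite infimum $p^*$.
Let $Y\in\RR^{N\times m}$ be the one-hot matrix of the labels, or the target matrix in the case of regression.
The main examples are the cross-entropy loss and the square loss,
\[
  \varphi(G)=\frac1N\sum_{i=1}^N\log\Big(1+\sum_{k\neq y_i}e^{G_{ik}-G_{iy_i}}\Big)
  \qquad\text{and}\qquad
  \varphi(G)=\frac12\norm{G-Y}_F^2 ,
\]
both of which have $p^*=0$.

\section{Main result}\label{sec:main}
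We make three assumptions.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item Each $\sigma_j:\RR\to\RR$ is strictly increasing and real analytic.
\item Among the units connected to the output there are $N$, labelled so that $p_1<\dots<p_N$,
each of which has either a positive bounded activation
or a softplus activation $t\mapsto\gamma^{-1}\log(1+e^{\gamma t})$ with $\gamma>0$.
\item For each unit $j$ of the first layer, the patches $a_j(x_1),\ldots,a_j(x_N)$ are distinct.
\end{enumerate}
\end{assumption}

Conditions 1 and 3 are those of \citet[Assumption 3.1]{NMH}, and condition 2 is weaker than theirs.
They ask either that all $N$ activations be bounded with limit $0$ at $-\infty$, which makes them positive,
or that all be softplus.
In the latter case each $p_k$ must also have a backward path to the first layer
which avoids the other units connected to the output and all units sharing weights with them.

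The first lemma concerns a single unit.

\begin{lemma}\label{lem:shift}
Let $\sigma$ be one of the activations $\sigma_{p_1},\ldots,\sigma_{p_N}$ of Assumption~\ref{ass}.
If $z_1,\ldots,z_N\in\RR$ are distinct and $c\in\RR^N\setminus\{0\}$,
then $h(b)=\sum_{r=1}^N c_r\,\sigma(b+z_r)$ has at most countably many zeros.
\end{lemma}
\begin{proof}
Since $h$ is analytic on $\RR$, it suffices to exclude $h\equiv0$.
Put $\rho=\sigma'$ if $\sigma$ is bounded and $\rho=\sigma''$ if $\sigma$ is softplus.
Either way $\rho$ is the derivative of a bounded, strictly increasing function, so $\rho\geq0$ and $0<\int\rho<\infty$.
Its Fourier transform $\hat\rho(\xi)=\int\rho(t)e^{-\mathrm{i}t\xi}\,dt$ is therefore continuous with $\hat\rho(0)>0$.
If $h\equiv0$, then $\sum_r c_r\,\rho(b+z_r)\equiv0$, and taking Fourier transforms gives
\[
  \hat\rho(\xi)\sum_{r=1}^N c_r\,e^{\mathrm{i}z_r\xi}=0\qquad\text{for all }\xi\in\RR .
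\]
Thus the sum vanishes near $\xi=0$.
Differentiating it there gives $\sum_r c_rz_r^n=0$ for $n=0,\ldots,N-1$.
This Vandermonde system forces $c=0$, a contradiction.
\end{proof}

Applying this to one unit after another gives the rank lemma.

\begin{lemma}\label{lem:rank}
Under Assumption~\ref{ass}, $\rank\Psi(U)=N$ for Lebesgue almost every $U$.
\end{lemma}
\begin{proof}
By Fubini's theorem, a Borel set of parameters is null if it is null in one block of coordinates whenever the others are fixed.
All sets below are Borel, because the network is continuous in $U$.
Say that unit $j$ \emph{separates} if $g_j(x_1),\ldots,g_j(x_N)$ are distinct.

\emph{Step 1: each unit $j$ separates for almost every $U$.}
We use induction on $j$.
The vectors $a_j(x_1),\ldots,a_j(x_N)$ are distinct for almost every $U$.
In the first layer this is assumed, and in higher layers it holds as soon as one incoming unit separates,
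since activations are injective.
These vectors do not depend on $u_j$, as weights are shared only within a layer.
When they are distinct, unit $j$ separates unless $u_j$ lies on one of the finitely many hyperplanes
$\big(a_j(x_r)-a_j(x_s)\big)^\perp$, $r\neq s$.

\emph{Step 2: for each $k\leq N$ and almost every $U$, the column $\psi_k$ is outside the span of $\psi_1,\ldots,\psi_{k-1}$.}
Fix all coordinates of $U$ except $b=b_{p_k}$.
Since $p_1<\dots<p_k$, neither $\psi_1,\ldots,\psi_{k-1}$ nor the numbers $z_r=g_{p_k}(x_r)$ depend on $b$.
By Step 1 we may assume that the $z_r$ are distinct.
Choose $c\neq0$ orthogonal to these $k-1<N$ columns. By Lemma~\ref{lem:shift},
\[
  \inner{c,\psi_k}=\sum_{r=1}^N c_r\,\sigma_{p_k}(b+z_r)\neq0
\]
for all but countably many $b$.
This proves Step 2, so $\psi_1,\ldots,\psi_N$ are linearly independent for almost every $U$.
\end{proof}

The proof uses no backward paths, so it confirms the conjecture stated after Lemma 3.2 of \citet{NMH}.
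We now recall their notion of a valley and prove their theorem.

\begin{definition}\label{def:valley}
A local valley is a connected component $C$ of a non-empty set $\{(U,V):\Phi(U,V)<\alpha\}$, where $\alpha\in\RR$.
It is bad if $\inf_C\Phi>p^*$.
\end{definition}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold. Then:
\begin{enumerate}
\item Uncountably many parameters $(U,V)$ have zero training error.
\item No local valley of $\Phi$ is bad.
\item $\Phi$ has no strict local minimum with value above $p^*$.
\item For the cross-entropy loss and the square loss, $\Phi$ has no local maximum.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\Phi(U,\cdot)$ is convex for every $U$.
If $\rank\Psi(U)=N$, then $V\mapsto\Psi(U)V$ is onto $\RR^{N\times m}$, and so
\begin{equation}\label{eq:inf}
  \inf_V\Phi(U,V)=p^* .
\end{equation}
\begin{enumerate}
\item By Lemma~\ref{lem:rank}, the equation $\Psi(U)V=Y$ is solvable for almost every $U$.

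\item A component $C$ of the open set $\{\Phi<\alpha\}$ is open.
By Lemma~\ref{lem:rank} it contains a point $(U,V)$ with $\rank\Psi(U)=N$.
For this $U$, the slice $\{(U,V'):\Phi(U,V')<\alpha\}$ is convex and contains $(U,V)$, so it lies in $C$.
Now \eqref{eq:inf} gives $\inf_C\Phi=p^*$.

\item At a strict local minimum $(U,V)$ the kernel of $\Psi(U)$ is trivial,
since adding a kernel vector to a column of $V$ leaves the loss unchanged.
As $M\geq N$, this forces $\rank\Psi(U)=N$.
A local minimum of the convex function $\Phi(U,\cdot)$ is global, so $\Phi(U,V)=p^*$ by \eqref{eq:inf}.

\item The derivative $\partial^2\Phi/\partial V_{11}^2$ equals $\frac1N\sum_i q_i(1-q_i)\Psi_{i1}^2$ for cross-entropy,
where $q_i=e^{G_{i1}}/\sum_k e^{G_{ik}}\in(0,1)$, and $\sum_i\Psi_{i1}^2$ for the square loss.
Since $\sigma_{p_1}>0$, it is positive everywhere, which excludes a local maximum.\qedhere
\end{enumerate}
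\end{proof}

Positivity of the activations was used only in statement 4.
Hence Lemma~\ref{lem:rank} and statements 1--3 also hold for activations such as $\tanh$ and $\arctan$.

For cross-entropy, the rank lemma also gives an explicit descent path from almost every point.
If $\Psi(U)W=Y$ and $G=\Psi(U)V$, then
\[
  \Phi(U,V+tW)=\frac1N\sum_{i=1}^N\log\Big(1+e^{-t}\sum_{k\neq y_i}e^{G_{ik}-G_{iy_i}}\Big)
\]
decreases strictly to $0$ as $t\to\infty$.
In their abstract and discussion, \citet{NMH} paraphrase their theorem as giving a non-increasing path
towards zero loss from \emph{every} point.
That assertion is not part of their Theorem 3.4, and Appendix~\ref{app} shows that it can fail under their assumptions.
Nothing above depends on the appendix.

\section{Related work}\label{sec:related}
Theorem~\ref{th:main}, under the stronger assumptions described above, is due to \citet{NMH}.
So is its reduction to the rank lemma, and our proofs of statements 1, 2 and 4 are condensed versions of theirs.
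We know of no earlier proof of the full theorem other than the original one.

The closest argument to ours is the proof of Theorem 4.2 in \citet{Nguyen19}.
It treats fully connected networks with a layer of width at least $N$
and a strictly monotonic activation which maps onto $\RR$ and has linearly independent translates.
It separates the samples layer by layer, as in our Step 1, and raises the rank of the wide layer by choosing biases.
Before the biases are moved, the redundant units are disconnected from the next layer along a path of constant loss,
which uses the fact that they all lie in one layer.
Our Step 2 needs no such path, because almost every bias works.
It also allows a bias to change all later columns,
and this is what lets the method handle units which feed into one another.

For one hidden layer, obtaining full rank through the biases goes back at least to \citet{TT97}.
The idea reappears with random parameters in \citet{HZS06}, and with independence of translates in \citet{CLKL26}.
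The Fourier argument in Lemma~\ref{lem:shift} is classical; see \citet{ER79} for a general theory
and \citet{Zhang24} for a use of Fourier transforms to prove independence of neurons.

\citet{LDS18} and \citet{LSZ20} obtain related landscape results from conditions on the Taylor coefficients of the activation,
for dense and sparse networks respectively. Their results of this kind require a layer of width at least $N$.
\citet{LSZ20} also point out that Definition~\ref{def:valley} differs from the definition by closed sublevel sets in \citet{VBB18}.
The example in Appendix~\ref{app} shows that this difference matters for the present class of networks.

\section{Conclusion}
The theorem of Nguyen, Mukkamala and Hein follows from three facts.
Generic weights keep the samples apart, a generic bias takes each of the $N$ units out of the span of the earlier ones,
and the loss is convex in the output weights.
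Depth, skip connections and weight sharing need no separate treatment,
and the extra condition on softplus networks is unnecessary.

\begin{thebibliography}{10}
\bibitem[Chen et~al.(2026)]{CLKL26}
Y.~Chen, A.~Li, J.~Kim and J.~Lavaei.
Structural correspondence and universal approximation in diagonal plus low-rank neural networks.
arXiv:2605.05659, 2026.

\bibitem[Edgar and Rosenblatt(1979)]{ER79}
G.~A. Edgar and J.~M. Rosenblatt.
Difference equations over locally compact abelian groups.
\emph{Trans. Amer. Math. Soc.}, 253:273--289, 1979.

\bibitem[Huang et~al.(2006)]{HZS06}
G.-B. Huang, Q.-Y. Zhu and C.-K. Siew.
Extreme learning machine: theory and applications.
\emph{Neurocomputing}, 70:489--501, 2006.

\bibitem[Li et~al.(2018)]{LDS18}
D.~Li, T.~Ding and R.~Sun.
On the benefit of width for neural networks: disappearance of basins.
arXiv:1812.11039, 2018.

\bibitem[Lin et~al.(2020)]{LSZ20}
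D.~Lin, R.~Sun and Z.~Zhang.
On the landscape of one-hidden-layer sparse networks and beyond.
arXiv:2009.07439, 2020.

\bibitem[Nguyen(2019)]{Nguyen19}
Q.~Nguyen.
On connected sublevel sets in deep learning.
\emph{ICML}, 2019. arXiv:1901.07417.

\bibitem[Nguyen et~al.(2019)]{NMH}
Q.~Nguyen, M.~C. Mukkamala and M.~Hein.
On the loss landscape of a class of deep neural networks with no bad local valleys.
\emph{ICLR}, 2019. arXiv:1809.10749.

\bibitem[Tamura and Tateishi(1997)]{TT97}
S.~Tamura and M.~Tateishi.
Capabilities of a four-layered feedforward neural network: four layers versus three.
\emph{IEEE Trans. Neural Networks}, 8(2):251--255, 1997.

\bibitem[Venturi et~al.(2018)]{VBB18}
L.~Venturi, A.~S. Bandeira and J.~Bruna.
Spurious valleys in two-layer neural network optimization landscapes.
arXiv:1802.06384, 2018.

\bibitem[Zhang(2024)]{Zhang24}
L.~Zhang.
Linear independence of generalized neurons and related functions.
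arXiv:2410.03693, 2024.
\end{thebibliography}

\appendix
\section{Descent paths need not exist from every point}\label{app}
This appendix is not part of the proof of Theorem~\ref{th:main}.
It explains why the descent path after the theorem is claimed only from almost every point.
Let $\mathcal S$ be the set of bounded, strictly increasing, real analytic functions on $\RR$ with limit $0$ at $-\infty$.
The assumptions of \citet{NMH} allow each unit its own activation from $\mathcal S$.

\begin{proposition}
There are a network and a training set satisfying Assumption~\ref{ass}, with all activations in $\mathcal S$,
and a point from which every continuous path of non-increasing cross-entropy loss has constant, positive loss.
\end{proposition}
\begin{proof}
\emph{Activations.}
At given points $t_1<\dots<t_6$, a member of $\mathcal S$ can have any positive, strictly increasing values,
any positive first derivatives and any second derivatives.
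Indeed, such data form an open set $O\subset\RR^{18}$.
Each point of $O$ is realized by a smooth non-decreasing function which is zero near $-\infty$ and constant near $+\infty$.
Convolution with a narrow Gaussian gives a member of $\mathcal S$ with arbitrarily close data.
The data realized by $\mathcal S$ thus form a convex set whose closure contains $O$,
and a convex subset of $\RR^{18}$ contains the interior of its closure.

\emph{Data.}
Take $N=6$, $m=2$ and $x_i=i$, with label $1$ for odd $i$ and label $2$ for even $i$.
With $v=V_{:1}-V_{:2}$ we have $6\Phi(U,V)=\ell(\Psi(U)v)$,
where $\ell(s)=\sum_i\log(1+e^{(-1)^is_i})$ is strictly convex.
For $0<\lambda<1/10$ put
\[
  q_i=\lambda\binom{5}{i-1},\qquad r_i=(-1)^iq_i,\qquad s_i^*=(-1)^i\log\frac{q_i}{1-q_i}.
\]
Then $\nabla\ell(s^*)=r$.
Moreover $\sum_ir_iP(i)=0$ for every polynomial $P$ of degree at most $4$, as this sum is a multiple of a fifth difference.
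The number $\inner{r,s^*}$ is negative for small $\lambda$ and tends to $+\infty$ as $\lambda\to1/10$.
Fix $\lambda$ so that it is zero.

The vectors $a=(i^3)_{i=1}^6$ and $s^*$ lie in the five-dimensional space $r^\perp$.
They are independent because $s_1^*=-s_6^*\neq0$.
Extend them to an independent family $a,s^*,c^1,c^2$ in $r^\perp$ and put $c^3=s^*-c^1-c^2$.
Then add a large multiple of $a$ to each $c^k$, so that its entries become positive and strictly increasing.
Now $a,c^1,c^2,c^3\in r^\perp$ are independent and
\begin{equation}\label{eq:s}
  s^*\in c^1+c^2+c^3+\RR a .
\end{equation}

\emph{Network.}
For $k=1,2,3$ take the units
\[
  A_k(x)=\tau_0(u_kx+b_k),\qquad B_k(x)=\tau_k\big(w_kA_k(x)+\beta_k\big),
\]
and connect all six to the output.
Choose $\tau_0,\ldots,\tau_3\in\mathcal S$ such that, for $i=1,\ldots,6$ and $k=1,2,3$,
\[
  (\tau_0,\tau_0',\tau_0'')(i)=(i^3,\,i,\,0),\qquad
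  (\tau_k,\tau_k',\tau_k'')(i^3)=(c_i^k,\,1,\,1/r_i).
\]
Let $U_0$ be given by $(u_k,b_k,w_k,\beta_k)=(1,0,1,0)$ for all $k$, so that $\Psi(U_0)$ has the columns $a,a,a,c^1,c^2,c^3$.
Perturb the $k$-th quadruple by $\delta\in\RR^4$ and put
$P_\delta(t)=\delta_3t^3+(1+\delta_3)(\delta_1t^2+\delta_2t)+\delta_4$.
Taylor's formula gives
\[
  A_k(i)=i^3+\delta_1i^2+\delta_2i+O(\norm{\delta}^3),\qquad
  B_k(i)=c_i^k+P_\delta(i)+\frac{P_\delta(i)^2}{2r_i}+O(\norm{\delta}^3).
\]
The vector $r$ annihilates $c^k$ and all cubics, and a cubic is determined by its values at $1,\ldots,6$.
Hence, for some $\kappa>0$ and all small $\delta$,
\begin{equation}\label{eq:taylor}
  \sum_ir_iA_k(i)=O(\norm{\delta}^3),\qquad
  \sum_ir_iB_k(i)=\frac12\sum_iP_\delta(i)^2+O(\norm{\delta}^3)\geq\kappa\norm{\delta}^2 .
\end{equation}

\emph{Paths.}
Let $Z=\{(U_0,V):\Psi(U_0)v=s^*\}$.
By \eqref{eq:s} this closed set is non-empty, and on it the entries of $v$ belonging to $B_1,B_2,B_3$ equal $1$.
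So by \eqref{eq:taylor}, each point of $Z$ has a neighborhood on which $s=\Psi(U)v$ satisfies
$\inner{r,s}\geq\frac\kappa2\norm{U-U_0}^2$.
On this neighborhood, convexity and $\inner{r,s^*}=0$ give
\[
  \ell(s)\;\geq\;\ell(s^*)+\inner{r,s}\;\geq\;\ell(s^*)+\frac\kappa2\norm{U-U_0}^2,
\]
and the first inequality is strict unless $s=s^*$.
There, $\ell(s)\leq\ell(s^*)$ therefore forces $(U,V)\in Z$.
Thus $Z$ is both open and closed in $\{\Phi\leq\ell(s^*)/6\}$.
A path of non-increasing loss starting in $Z$ stays in $Z$, where the loss equals $\ell(s^*)/6>0$.
\end{proof}

The example uses specially chosen activations.
It does not decide whether such paths exist from every point when all activations are the logistic sigmoid or softplus.

\end{document}
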